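# Which Training Windows Make Bagging Work for Time Series?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study bagged quantile regression for time series without any mixing assumption, and determine its worst expected excess cost over all strictly stationary processes. Without bagging, this worst case approaches the whole range of the cost function in large models, whatever weights are put on past observations. For long windows and large models, bagging multiplies it by an explicit number that depends only on the training window. The number is 1 for the flat rolling window and 1/4 for the triangular window. It is 0 exactly when the window weights form a renewal sequence, as geometric weights do. For a renewal window of scale $R$ and $d$ regressors, the excess cost is $O(\sqrt{d\log(2d)/R})$ uniformly over stationary processes. For every other window shape it stays bounded away from zero, even for a sample quantile. Under structural breaks and arbitrary dependence, bagging with geometric weights attains the minimax rate for independent data, up to a logarithmic factor in $d$.

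*Key Words:* Bagging, Bayesian bootstrap, Majority voting, Quantile prediction, Renewal sequence, Rolling window, Structural breaks.

*JEL Classification:* C14, C22, C53.

## 1 Introduction

A forecaster who suspects structural change trains the model mainly on recent data, using a flat rolling window or declining weights (Taylor 2008; Giraitis, Kapetanios and Price 2013). The resulting predictor is unstable. A natural remedy is the bagging method of Breiman (1996), whose smoothing effect is analyzed by Bühlmann and Yu (2002).

Lee and Yang (2006) apply bagging to sign and quantile forecasts, with a flat rolling window and a block bootstrap. They find large gains in short windows and show that the gain for sign forecasts vanishes asymptotically under mixing. They conjecture that bagging improves quantile forecasts for time series, and they expect it to be most useful when breaks are frequent.

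Asymptotics for a fixed mixing process say little about that last situation. A window is kept short because the economy may change on the time scale of the window, and such asymptotics remove all dependence at that scale. We therefore ask what bagging guarantees when dependence is unrestricted. Our criterion is the largest expected excess cost, relative to the best parameter value, over all strictly stationary processes.

The answer is governed by one number $\delta$, which measures how far the window weights are from solving a renewal equation. The table gives the worst excess cost as a fraction of the range of the cost function, when first the window and then the number of regressors become large.

| Window | Unbagged | Bagged |
|---|---|---|
| Flat | 1 | 1 |
| Triangular | 1 | 1/4 |
| Geometric, or summable power law | 1 | 0 |
| General | 1 | $\delta$ |

Proposition 7, our main result, establishes the last column together with a dichotomy. For renewal windows the worst excess cost is $O(\sqrt{d\log(2d)/R})$. For all other window shapes it does not vanish, even when $d=1$.

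The closest earlier work is in online learning, where random perturbation of past costs goes back to Hannan (1957) and Kalai and Vempala (2005). Van Erven, Kotłowski and Warmuth (2014) and Li and Tewari (2018) perturb by deleting past costs or observations. With $d$ actions and the whole history, Li and Tewari obtain regret $O(d^2\sqrt{T\log\log T})$, and they ask about sampling that favors recent dates. Zapechelnyuk (2008) and Schneider and Vodrahalli (2024) show that standard rules fail on a flat window. Fudenberg and Levine (2014) obtain approximate consistency with geometric weights. These results concern finitely many actions and particular windows. We characterize all windows that work, compute the loss for those that do not, and obtain rates for the nonlinear costs of quantile regression. Soloff, Barber and Willett (2024) prove that bagging is stable on average over the training observations. Forecasting requires stability with respect to the newest one.

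The paper proceeds as follows. Section 2 defines the predictor and $\delta$. Section 3 treats the unbagged predictor. Section 4 bounds the cost of the bagging predictor, and Section 5 shows that the leading term of the bound is exact. Section 6 allows structural breaks. Section 7 covers majority voting, other costs and other bootstrap weights. Section 8 concludes.

## 2 Bagging Predictor and Training Window

### 2.1 Cost function

We forecast $Y_t$ by $X_t'\theta$, where $X_t\in\mathbb R^d$ is known at date $t-1$. For $\alpha\in(0,1)$ the cost of an error $z$ is the check function $\rho_\alpha(z)=\alpha z^++(1-\alpha)z^-$. Write $\kappa=\min(\alpha,1-\alpha)$ and $\bar\alpha=1-\kappa$. The letter $C$ denotes absolute constants.

**Assumption 1.** The set $\Theta\subset\mathbb R^d$ is compact and convex, and $|X_t'(\theta-\tilde\theta)|\le1$ for all $t$ and all $\theta,\tilde\theta\in\Theta$.

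Thus the model's forecasts at any date have bounded range, and the value 1 fixes the units. The model need not be correctly specified. We use the normalized cost

$$\ell_t(\theta)=\rho_\alpha(Y_t-X_t'\theta)-\min_{\tilde\theta\in\Theta}\rho_\alpha(Y_t-X_t'\tilde\theta)\in[0,\bar\alpha],$$

so no moments of $Y_t$ are needed.

One special case will recur. Given vectors $G_t\in[0,1]^d$, let $\Theta$ be the simplex, $Y_t=0$ and $X_t=\pm G_t$. With the appropriate sign the check cost is $\bar\alpha\,\theta'G_t$. We call this a *selection problem*.

### 2.2 How to form the bagging predictor

A *window* is a sequence $1=k_0\ge k_1\ge k_2\ge\dots\ge0$ with $S=\sum_{j\ge0}k_j<\infty$. Here $k_j$ is the weight of the observation $j$ periods before the date being forecast. The forecast for date $t$ is formed in three steps.

1. Draw independent standard exponential variables $w_s$, $s<t$.
2. Compute a minimizer $\theta_t^*$ over $\Theta$ of
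$$W_t^-(\theta)=\sum_{j\ge1}k_jw_{t-j}\ell_{t-j}(\theta).$$
Ties are broken by any fixed measurable function of the past data and weights.
3. Repeat $J\ge1$ times, average the minimizers to get $\theta_t^B$, and forecast $X_t'\theta_t^B$.

This is bagging with the Bayesian bootstrap (Rubin 1981; Clyde and Lee 2001). The unbagged predictor uses $w_s\equiv1$. All results hold for every $J$. Define

$$\mathcal E_d(k)=\sup\Big\{\mathbb E\,\ell_t(\theta_t^B)-\min_{\theta\in\Theta}\mathbb E\,\ell_t(\theta)\Big\}.$$

The supremum is over tie-breaking rules, sets $\Theta$, and strictly stationary processes $(X_t,Y_t)_{t\in\mathbb Z}$ satisfying Assumption 1. Let $\mathcal E_d^0(k)$ be the same quantity for the unbagged predictor. Both lie in $[0,\bar\alpha]$.

### 2.3 Renewal windows and the defect

Let $\iota=(1,0,0,\dots)$ and let $*$ denote convolution. A sequence $k$ is a *renewal sequence* if $k=\iota+h*k$ for some $h\ge0$ with $h_0=0$ and $\sum h_j\le1$. Then $k_j$ is the probability that a renewal process started at 0, with possibly defective step distribution $h$, visits $j$. For a window, summing the equation gives $\sum h_j=1-1/S$. Accordingly we define the *defect* of any window by

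$$\delta(k)=\inf\Big\{\tfrac12\|\iota+h*k-k\|_1:\ h\ge0,\ h_0=0,\ \sum_j h_j=1-1/S\Big\}.\tag{1}$$

Put $\nu_j=k_{j-1}-k_j$, a probability distribution on $j\ge1$. For a sequence $(g_t)_{t\le0}$ in $[0,1]$, define

$$u_t=\sum_{j\ge0}k_jg_{t-j}\ \ (t\le0),\qquad v_t=\sum_{j\ge t}\nu_jg_{t-j}\ \ (t\ge1),\qquad m=\inf_{t\le0}u_t.\tag{2}$$

**Proposition 1.** *(a) For every window,*

$$\delta(k)=\max_g\{v_1-m/S-(u_0-m)\}.\tag{3}$$

*(b) If $k_{j+1}/k_j$ is nonincreasing on the support of $k$, then*

$$\delta(k)=\max_{n\ge0}\Big\{k_n-S^{-1}\sum_{j\ge n}k_j\Big\}.$$

**Proof:** (a) The sequence $e=\iota+h*k-k$ has $e_0=0$ and sums to zero. Hence $\frac12\|e\|_1$ is the maximum over $g$ of

$$\sum_{j\ge1}e_jg_{1-j}=\sum_{i\ge1}h_iu_{1-i}-u_0+v_1.$$

This is affine in $h$. It is also affine and continuous in $g$, which ranges over a compact set in the product topology. The minimax theorem (Sion 1958) lets us take the infimum over $h$ first. That infimum is $(1-1/S)m-u_0+v_1$.

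(b) Taking $g_t=\mathbf 1(t\le-n)$ in (3) gives the lower bound. For the upper bound put all the mass of $h$ at lag 1. Then $e_j=(1-1/S)k_{j-1}-k_j$ for $j\ge1$, which is first nonpositive and then nonnegative. So $\frac12\|e\|_1=\max_n\sum_{j>n}e_j$, which is the stated expression. ■

A *shape* is a nonincreasing, right-continuous, integrable function $K:[0,\infty)\to[0,1]$ with $K(0)=1$. For integers $R$ it generates the windows $k_j^R=K(j/R)$, whose mass $S$ is of order $R$. By Proposition 1(b), the flat shape $\mathbf 1(s<1)$ has defect $1-1/R$. The defect of the triangular shape $(1-s)^+$ tends to $\max_x(x-x^2)=1/4$.

We call $K$ a *renewal shape* if $(K(j\tau))_{j\ge0}$ is a renewal sequence for every $\tau>0$. Such functions are studied as $p$-functions by Kingman (1972). Bounded log-convex sequences starting at 1 are renewal sequences (Kaluza 1928). Hence $e^{-s}$, mixtures of exponentials, and $(1+s)^{-p}$ with $p>1$ are renewal shapes. A renewal shape satisfies $K(2s)\ge K(s)^2$, so it is positive everywhere. In particular, no shape with bounded support is a renewal shape.

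## 3 Unbagged Predictor

**Proposition 2.** *For every window and every $d\ge2$, $\ \mathcal E_d^0(k)\ge\bar\alpha(1-1/d)$.*

**Proof:** Consider the selection problem with $G_{t,i}=\mathbf 1(t+\phi\equiv i \bmod d)$, where the phase $\phi$ is uniform modulo $d$. The process is stationary, and every $\theta$ has expected cost $\bar\alpha/d$. A vertex that last incurred a cost $j$ periods ago, $1\le j\le d$, has training cost $\bar\alpha(k_j+k_{j+d}+\cdots)$. This is smallest at $j=d$, uniquely so if $k_{d-1}>k_d$. That vertex is the one about to incur a cost, so the predictor pays $\bar\alpha$ at every date. ■

**Remark 1.** The same proof applies if the bootstrap weights are constant on consecutive blocks of lags whose length is a multiple of $d$. Resampling in such blocks preserves the dependence that misleads the predictor. This is why we use independent weights on dependent data.

## 4 Evaluating the Bagging Predictor

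By convexity, $\mathbb E\ell_t(\theta_t^B)\le\mathbb E\ell_t(\theta_t^*)$. The right side is unchanged if a single sequence $(w_s)$ is used at all dates, and we do so in the proofs. Put

$$W_t=w_t\ell_t+W_t^-,\qquad D_t=W_t(\theta_t^*)-\min W_t.$$

Thus $D_t$ is the amount that could be saved by retraining after seeing observation $t$.

### 4.1 Stability

Random weights perturb the objective by a function with as many kinks as there are observations. The following identity lets us replace part of this perturbation by a linear one.

**Proposition 3.** *Let $F$ be convex and continuous on $\Theta$, and let $z$ be affine. For $A,B\ge0$ put $\Psi(A,B)=\min_\Theta(F+Az^++Bz^-)$. Then*

$$\Psi(A,B)=\Psi(A,0)+\Psi(0,B)-\Psi(0,0).$$

*Hence, for random integrable $A,B\ge0$, the expectation $\mathbb E\Psi(A,B)$ depends only on their marginal distributions.*

**Proof:** Let $\theta_0$ minimize $F$, and suppose $z(\theta_0)\ge0$. If $z(\theta)<0$, the segment from $\theta_0$ to $\theta$ contains a point at which $z=0$ and $F\le F(\theta)$. So the minimum may be restricted to $\{z\ge0\}$, and $\Psi$ does not depend on $B$. If $z(\theta_0)<0$, the same argument shows that $\Psi$ does not depend on $A$. The identity holds in both cases. ■

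A bootstrap weight scales the two slopes of the check function together. By Proposition 3 we may instead move them in opposite directions, which adds a linear function. Linear perturbations of quantile regression were proposed for inference by Parzen, Wei and Ying (1994). Here they arise exactly from the weighted bootstrap.

**Proposition 4.** *Fix any data sequence satisfying Assumption 1. If $k_n>0$, then over any $n$ consecutive dates*

$$\sum_t\mathbb E D_t\le\frac{C}{\kappa k_n}\sqrt{nd\log(2d)}.$$

**Proof:** Label the dates $1,\dots,n$. Passing to the affine hull of $\Theta$ and translating, we may assume that $\Theta$ contains 0 and has nonempty interior. Then $\|x\|=\max_{\theta,\tilde\theta}x'(\theta-\tilde\theta)$ is a norm, and $\|X_t\|\le1$. Put $a=\kappa k_n$.

*Reduction to a second difference.* Fix $t$ and let $\mu(x)=\min_\theta\{W_t^-(\theta)+x'\theta\}$, a concave function. Let $\psi X_t$ be a subgradient of $\ell_t$ at $\theta_t^*$ with $|\psi|\le1$, and put $x=w_t\psi X_t$. Then

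$$D_t\le\mu(0)-\mu(x)+x'\theta_t^*\le2\mu(0)-\mu(x)-\mu(-x),$$

where the second step uses $\mu(-x)\le\mu(0)-x'\theta_t^*$. The right side is even and convex in $x$. We may therefore replace $x$ by $qaX_t$ with $q=\lceil w_t/a\rceil$. This $q$ is independent of $\mu$, and $\mathbb Eq^2\le5/a^2$. A second difference with step $qaX_t$ is a sum of $q^2$ second differences with step $aX_t$. With $\Phi=\mathbb E\mu$ we obtain

$$\mathbb ED_t\le\frac5{a^2}\sup_x\big|\Phi(x+2aX_t)-2\Phi(x+aX_t)+\Phi(x)\big|.\tag{4}$$

*Recoupling the slopes.* Up to a constant in $\theta$, each date $1\le s<t$ contributes $A_sz_s^++B_sz_s^-$ to $W_t^-$, where $z_s=Y_s-X_s'\theta$. Both $A_s$ and $B_s$ are exponential with mean at least $a$.

Let $A$ be such a variable and let $\chi$ be the parity of $\lfloor A/a\rfloor$. The exponential density shows that $\chi$ is independent of the remainder $A-a\chi\ge0$, and that

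$$\Pr(\chi=1)=(1+e^{a/\mathbb EA})^{-1}\in[1/4,1/2].$$

Draw independent fair bits $\xi_s$, and independent labels $I_s\in\{0,1,2\}$ with probabilities $1/2,1/4,1/4$. Rebuild $(A_s,B_s)$ from independent remainders and the following parities. If $I_s\ne0$, use the parities $(1-\xi_s,\xi_s)$. If $I_s=0$, draw each parity afresh with success probability $2\Pr(\chi=1)-1/2$.

This preserves both marginal distributions. Proposition 3, applied one date at a time, shows that $\Phi$ is unchanged. When $I_s\neq0$ the parities contribute

$$a(1-\xi_s)z_s^++a\xi_sz_s^-=az_s^+-a\xi_sY_s+a\xi_sX_s'\theta.$$

It follows that

$$\Phi(x)=\text{const}+\mathbb E\mu_0(x+aV_t),\qquad V_t=\sum_{1\le s<t}\mathbf 1(I_s\ne0)\,\xi_sX_s.$$

Here $\mu_0(x)$ is the minimum over $\theta$ of $x'\theta$ plus a random function that does not involve the $\xi_s$. Since $0\in\Theta$, $\mu_0$ is 1-Lipschitz for $\|\cdot\|$.

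Conditionally on the labels, define

$$\sigma_t=\sup_{f\ 1\text{-Lipschitz}}\big|\mathbb E_\xi[f(V_t+2X_t)-2f(V_t+X_t)+f(V_t)]\big|.$$

Then (4) gives $\mathbb ED_t\le5\,\mathbb E\sigma_t/a$. The Appendix proves that

$$\sum_{t=1}^n\mathbb E\sigma_t\le C\sqrt{nd\log(2d)},\tag{5}$$

which completes the proof. ■

### 4.2 Expected cost

**Proposition 5.** *For every window, with $N=\max_n nk_n^2$,*

$$\mathcal E_d(k)\le\bar\alpha\,\delta(k)+\frac C\kappa\sqrt{\frac{d\log(2d)}N}.$$

**Proof:** Take $h$ as in (1) and let $e=\iota+h*k-k$. As functions on $\Theta$,

$$w_t\ell_t=W_t-\sum_{i\ge1}h_iW_{t-i}+\sum_{j\ge1}e_jw_{t-j}\ell_{t-j}.$$

Evaluate this at $\theta_t^*$, and use $h_i\ge0$ and $W_{t-i}(\theta_t^*)\ge\min W_{t-i}$. The weight $w_t$ has mean one and is independent of $(\ell_t,\theta_t^*)$. Writing $M_t=\mathbb E\min W_t$, we get

$$\mathbb E\ell_t(\theta_t^*)\le\mathbb ED_t+M_t-\sum_{i\ge1}h_iM_{t-i}+\bar\alpha\sum_je_j^+.\tag{6}$$

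Under stationarity $M_t=M\le S\min_\theta\mathbb E\ell_t(\theta)$, and the two middle terms add up to $M/S$. Also $\sum_j e_j^+=\frac12\|e\|_1$. Average (6) over $n$ dates, apply Proposition 4 conditionally on the data, and optimize over $n$ and $h$. ■

**Remark 2.** When $e=0$, inequality (6) extends the "be the leader" argument of Hannan (1957) and Kalai and Vempala (2005). The sign condition on the convolution inverse of $k$ is familiar from feedback stability (Zames and Falb 1968) and from Volterra equations (Clément and Nohel 1981).

## 5 Asymptotic Behavior of the Bagging Predictor

To show that the defect in Proposition 5 is unavoidable, we turn a maximizer in (3) into a cycle of costs. The cycle has a low training cost only at dates when its next cost is high.

**Proposition 6.** *Fix a shape $K$ and $\eta\in(0,1)$. There are $\beta>0$ and an integer $H$ with the following property. Let $R$ be large, $k=k^R$, and suppose $\delta=\delta(k)>6\eta$. For every integer $P\ge4HR$ there are $c\in[0,1]$ and a $P$-periodic sequence $G_t\in[0,1]$ such that, with $U_t=\sum_{j\ge0}k_jG_{t-j}$:*

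*(i) $G_t=c$ on all but at most $4HR$ dates of each period;*

*(ii) $U_t\le cS-5\beta R$ on some $\lceil\beta R\rceil$ consecutive dates;*

*(iii) $G_t\ge c+\delta-5\eta$ whenever $U_t<cS-2\beta R$.*

**Proof:** Let $g$ attain (3). Since $\delta\ge0$, $v_1\le1$ and $S\ge1$,

$$u_t\ge u_0-1\quad(t\le0),\qquad v_1\ge\delta+u_0/S.\tag{7}$$

*Step 1: making the second inequality persist.* Write $K(s)=\nu((s,\infty))$ for a probability measure $\nu$ on $(0,\infty)$. Then $\nu_j$ is the mass of the cell $((j-1)/R,j/R]$. Split $\nu$ into a part with density $f$ and a singular part. Choose a compact Lebesgue-null set $F\subset(0,\infty)$ that carries all but $\eta$ of the singular mass. Choose $s_0\in(0,1)$ with $F\subset(2s_0,\infty)$ and $K(s_0)>0$.

Now take $\varepsilon\in(0,s_0)$ so small that

$$\sup_{0\le\tau\le\varepsilon}\int_0^\infty|f(s+\tau)-f(s)|\,ds\le\eta$$

and the $2\varepsilon$-neighborhood of $F$ has Lebesgue measure at most $\eta s_0K(s_0)$. None of these choices depends on $R$.

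Let $b=\lfloor\varepsilon R\rfloor$. Let $\mathcal A$ be the set of dates $t-j$ such that $1\le t\le b$ and cell $j$ meets $F$. Then $\mathcal A\subset(-\infty,-s_0R]$, and $|\mathcal A|\le\eta s_0K(s_0)R$ once $R\ge1/\varepsilon$. Define $\tilde g_t=1$ on $\mathcal A$, and

$$\tilde g_t=(1-\eta)g_t+\eta\mathbf 1(t\le-s_0R)$$

at all other dates $t\le0$. Define $\tilde u$ and $\tilde v$ from $\tilde g$ by (2).

Consider $p_t=\tilde u_t-(1-\eta)u_t$. It is the convolution of $k$ with a nonnegative sequence supported on dates up to $-s_0R$. Since $k$ is nonincreasing, $p_t\ge p_0$ for $-s_0R<t\le0$. For $t\le-s_0R$ we have $p_t\ge\eta S$, while

$$p_0\le\eta\big(S-s_0RK(s_0)\big)+|\mathcal A|\le\eta S.$$

Hence $p_t\ge p_0$ for all $t\le0$. With $c=\tilde u_0/S$, (7) gives

$$\tilde u_t\ge cS-1\quad(t\le0),\qquad c\le u_0/S+\eta.\tag{8}$$

For $1\le t\le b$, the singular part of $\nu$ contributes at least its total mass minus $\eta$ to $\tilde v_t$, because $\tilde g=1$ on $\mathcal A$. The part with density contributes at least what it contributes to $v_1$, minus $2\eta$. This follows from $\tilde g\ge g-\eta$ and the choice of $\varepsilon$. By (7) and (8),

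$$\tilde v_t\ge v_1-3\eta\ge c+\delta-4\eta\qquad(1\le t\le b).$$

*Step 2: creating a dip.* Extend $\tilde g$ to the dates $1,\dots,b$ by the value $c+\delta-5\eta$, which lies in $[0,1]$. On these dates

$$\tilde u_t-\tilde u_{t-1}=\tilde g_t-\sum_{j\ge1}\nu_j\tilde g_{t-j}\le\tilde g_t-\tilde v_t\le-\eta.$$

So $\tilde u_b\le cS-\eta b$.

*Step 3: making the sequence periodic.* Put $\beta=\eta\varepsilon/8$. Choose an integer $H\ge1$ with $\int_{H-1}^\infty K\le\beta$, and let $L=HR$. Then $\sum_{j\ge L}k_j\le\beta R$. Define one period of $G$ as follows.

| Dates | $(-2L,-L]$ | $(-L,b]$ | $(b,b+L]$ | $(b+L,P-2L]$ |
|---|---|---|---|---|
| $G_t$ | $1$ | $\tilde g_t$ | $1$ | $c$ |

Property (i) is immediate. For large $R$ we have $U_b\le\tilde u_b+\beta R\le cS-6\beta R$. Since $|U_t-U_{t-1}|\le1$, this gives (ii).

If $-L<t\le0$, then $G\ge\tilde g$ at the latest $L$ dates, so $U_t\ge cS-1-\beta R$ by (8). If $b+L<t\le P-L$, then $G\ge c$ at the latest $L$ dates, so $U_t\ge cS-\beta R$. At the remaining dates $1\le t\le b+L$ we have $G_t\ge c+\delta-5\eta$. This proves (iii) when $\beta R\ge1$. ■

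**Proposition 7 (main result).** *Let $K$ be any shape and let $\alpha\in(0,1)$.*

*(a) The defect is the exact worst-case excess cost:*

$$\lim_{d\to\infty}\ \limsup_{R\to\infty}\ \big|\mathcal E_d(k^R)-\bar\alpha\,\delta(k^R)\big|=0.$$

*(b) If $K$ is a renewal shape, then for all $d$ and $R$,*

$$\mathcal E_d(k^R)\le\frac{C}{\kappa K(1)}\sqrt{\frac{d\log(2d)}R}.$$

*(c) If $K$ is not a renewal shape, then $\liminf_{R\to\infty}\mathcal E_1(k^R)>0$. This remains true if only $X_t\equiv1$, $\Theta=[0,1]$ and $Y_t\in\{0,1\}$ are allowed.*

**Proof:** For any shape, $N$ is at least a positive multiple of $R$ when $R$ is large. For a renewal shape, $\delta(k^R)=0$ and $N\ge RK(1)^2$. So Proposition 5 gives (b) and the upper half of (a).

For the lower half of (a), fix $\eta$, take $\beta$ and $H$ from Proposition 6, and fix $d\ge4H/(\beta\eta)$. We show that

$$\mathcal E_d(k^R)\ge\bar\alpha\big(\delta(k^R)-6\eta\big)-o(1).\tag{9}$$

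We may assume $\delta=\delta(k^R)>6\eta$. Let $q=\lceil\beta R\rceil$ and $P=dq$. Consider the selection problem in which vertex $i$ has cost $\bar\alpha G_{t+\phi+iq}$, with $\phi$ uniform modulo $P$. By (i), every $\theta$ has expected check cost at most $\bar\alpha(c+\eta)$.

Given $\phi$, the bootstrap training cost of vertex $i$, divided by $\bar\alpha$, has mean within 1 of $U_{t+\phi+iq}$ and variance at most $S=O(R)$. By Chebyshev's inequality, all $d$ of these costs are within $\beta R$ of the corresponding values of $U$ with probability $1-o(1)$, uniformly in $\phi$.

By (ii), some vertex has $U\le cS-5\beta R$. On the event just described, every minimizing vertex therefore has $U\le cS-3\beta R$. By (iii), its cost at date $t$ is at least $\bar\alpha(c+\delta-5\eta)$. The cost is linear in $\theta$, so this bound extends to all minimizers, and averaging over bootstrap draws does not change the expected cost. This proves (9), and (a) follows because $\eta$ is arbitrary.

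For (c), we first show that $\liminf\delta(k^R)=0$ forces $K$ to be a renewal shape. Along a subsequence choose $h$ such that $e=\iota+h*k^R-k^R$ satisfies $\|e\|_1\to0$. Let $r^R$ be the renewal sequence generated by $h$. Then $k^R=r^R-r^R*e$ and $0\le r^R\le1$, so $\|k^R-r^R\|_\infty\to0$.

Fix $\tau>0$. The visits of a renewal process to multiples of $\lceil\tau R\rceil$ again form a renewal process. Hence $(r^R_{j\lceil\tau R\rceil})_{j\ge0}$ is a renewal sequence. By right-continuity it converges termwise to $(K(j\tau))_{j\ge0}$. Termwise limits of renewal sequences are renewal sequences, because each step probability is a polynomial in finitely many terms. So $K$ is a renewal shape.

Suppose now that $K$ is not a renewal shape. Then there is $\eta>0$ with $\delta(k^R)>6\eta$ for all large $R$. Apply Proposition 6 with $P=4HR$, and put $\bar c=c-3.5\beta R/S$. This lies in $[0,1]$ by (ii). Shift $G$ by a uniform random phase. Given the phase, let the $Y_t\in\{0,1\}$ be independent with

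$$\Pr(Y_t=1)=1-\alpha-\kappa(G_t-\bar c).$$

On $\Theta=[0,1]$ the cost is linear with slope $1-\alpha-Y_t$, whose conditional mean is $\kappa(G_t-\bar c)$. The excess cost over $\theta=0$ is therefore $\kappa\,\mathbb E[\theta_t^*(G_t-\bar c)]$.

Given the phase, the slope of $W_t^-$ has mean within 1 of $\kappa(U_t-\bar cS)$ and variance at most $2S$. At phases with $U_t\ge cS-2\beta R$, it follows that $\theta_t^*=0$ with probability $1-o(1)$. At all other phases, $G_t-\bar c\ge\eta$ by (iii). The latter include the phases in (ii), which have probability at least $\beta/(4H)$ and at which $\theta_t^*=1$ with probability $1-o(1)$. The excess cost is thus at least $\kappa\eta\beta/(4H)-o(1)$. ■

## 6 Structural Breaks

We now drop stationarity. Data are observed at dates $1,\dots,T$, and $\ell_t=0$ for $t\le0$. Let $r_t(\theta)=\mathbb E\ell_t(\theta)$, and write $\operatorname{osc}f=\max_\Theta f-\min_\Theta f$. We say that the process has *drift at most $\Delta$* if

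$$\sum_{t<T}\operatorname{osc}(r_{t+1}-r_t)\le T\Delta.$$

This restricts only the marginal distributions. For example, $m$ breaks of any size give drift at most $2m/T$. We compare the predictor with an oracle that uses a minimizer $\theta_t^\circ$ of $r_t$ at each date.

**Proposition 8.** *Let $0<\Delta\le\kappa^2/d$ and $R=\lceil(d\log 2d)^{1/3}\Delta^{-2/3}\rceil\le T$.*

*(a) With the window $k_j=e^{-j/R}$, every process that satisfies Assumption 1 and has drift at most $\Delta$ obeys*

$$\frac1T\sum_{t=1}^T\big\{\mathbb E\ell_t(\theta_t^B)-r_t(\theta_t^\circ)\big\}\le\frac C\kappa\big(\Delta\, d\log2d\big)^{1/3}.$$

*(b) For every forecasting method there is such a process, with independent observations, on which its average expected excess cost is at least $(\kappa\Delta d)^{1/3}/32$.*

**Proof:** (a) Let $\lambda=e^{-1/R}$. Inequality (6) did not use stationarity, and it holds with $h_1=\lambda$ and $e=0$. Summing it gives

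$$\sum_t\mathbb E\ell_t(\theta_t^*)\le\sum_t\mathbb ED_t+\sum_t\pi_tM_t,$$

where $\pi_t=1-\lambda$ for $t<T$ and $\pi_T=1$. Note that $\sum_{t=s}^T\pi_t\lambda^{t-s}=1$ for each $s$. Also

$$M_t\le\sum_{s=1}^t\lambda^{t-s}r_s(\theta_t^\circ),\qquad r_s(\theta_t^\circ)\le r_s(\theta_s^\circ)+\sum_{i=s}^{t-1}\operatorname{osc}(r_{i+1}-r_i).$$

After substitution, each $r_s(\theta_s^\circ)$ has coefficient 1. The $i$th oscillation has coefficient $\sum_{s\le i}\lambda^{i+1-s}\le R$. Proposition 4, applied to blocks of $R$ dates, now bounds the average excess cost by

$$C\kappa^{-1}\sqrt{d\log(2d)/R}+R\Delta.$$

The choice of $R$ gives (a).

(b) Put $n=\lceil(\kappa d)^{1/3}\Delta^{-2/3}\rceil$ and $\gamma=\sqrt{\kappa d/(32n)}$. Then $n\ge d/\kappa$, so $\gamma\le\kappa/2$. Let $\Theta=[0,1]^d$ and let $X_t$ be uniform on the coordinate vectors. For each block of $n$ dates draw independent uniform signs $s_1,\dots,s_d$. When $X_t$ is the $i$th coordinate vector, let $Y_t$ be Bernoulli with mean $1-\alpha-\gamma s_i$. For fixed signs the observations are independent, and the drift is at most $2\gamma/n\le\Delta$.

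Forecasts may be clipped to $[0,1]$ without raising their cost. A forecast $f$ then has excess cost $\gamma f$ if $s_i=1$, and $\gamma(1-f)$ if $s_i=-1$. Flipping one sign changes the law of the data by a Kullback–Leibler divergence of at most $16n\gamma^2/(\kappa d)=1/2$. By Pinsker's inequality the total variation distance is at most $1/2$. Averaged over the signs, the excess cost at each date is therefore at least $\gamma/4\ge(\kappa\Delta d)^{1/3}/32$. Some fixed choice of signs gives at least this average. ■

**Remark 3.** The cube-root rate and the construction in (b) are known from Barve and Long (1997) and Besbes, Gur and Zeevi (2015). The latter attain the rate by restarted gradient methods. Hanneke and Yang (2019) study windowed cost minimization under drift and mixing. The new statement is (a): quantile regression itself attains this rate under arbitrary dependence, once it is bagged over a geometric window.

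## 7 Binary Prediction and Other Cost Functions

Let $Y_t\in\{0,1\}$, let $X_t\in\{0,1\}^d$ list the forecasts of $d$ binary rules, and let $\Theta$ be the simplex. A false alarm costs $1-\alpha$ and a missed event costs $\alpha$, as in Lee and Yang (2006). Each bootstrap draw selects a rule with the smallest training cost, and the selected rules vote.

**Proposition 9.** *For a renewal shape and any stationary process, the expected cost of the majority vote is at most twice that of the best rule, plus*

$$\frac{C}{\kappa K(1)}\sqrt{\frac{d\log(2d)}R}.$$

*For every window, the expected cost of the unbagged predictor can be $d$ times that of the best rule.*

**Proof:** When the vote is wrong, at least half of the selected rules are wrong. So its cost is at most twice that of the vote share $X_t'\theta_t^B$, and Proposition 7(b) applies. For the second claim, use the process in Proposition 2 with $Y_t=0$ and $X_t=G_t$. ■

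For $d\ge3$, voting can thus yield a gain that persists as $R\to\infty$. This does not conflict with Lee and Yang (2006), whose result assumes mixing and an identified parameter.

If no rate is required, the upper bound extends to other costs, nonlinear models and other bootstrap weights.

**Proposition 10.** *Let $\Theta$ be a compact metric space. Let the $\ell_t$ belong to a fixed family of continuous functions $\Theta\to[0,1]$ that is totally bounded in the supremum norm. Let the weights be i.i.d. and nonnegative, with mean one and finite positive variance. Then, for every shape and uniformly over stationary processes,*

$$\mathbb E\ell_t(\theta_t^*)-\min_\theta\mathbb E\ell_t(\theta)\le\delta(k^R)+o(1)\qquad(R\to\infty).$$

**Proof:** Inequality (6) holds with 1 in place of $\bar\alpha$. It suffices to show that the average of $\mathbb ED_t$ over a block of $n=\lfloor s_0R\rfloor$ dates tends to zero uniformly in the data, where $s_0>0$ is such that $K(s_0)>0$.

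Partition the family into $N_\varepsilon$ classes of diameter at most $\varepsilon$, and fix an integer $q$. All but $qN_\varepsilon$ dates of the block have $q$ predecessors in the block whose costs lie in the same class. For such a date $t$, let $\Lambda=\sum k_{t-s}w_s$, summed over these $q$ predecessors. Let $F$ be the remaining part of $W_t^-$, and put $\varphi(x)=\min(F+x\ell_t)$. Then

$$\begin{aligned}D_t&\le2\min W_t^--\min(W_t^-+w_t\ell_t)-\min(W_t^--w_t\ell_t)\\&\le2\varphi(\Lambda)-\varphi(\Lambda+w_t)-\varphi(\Lambda-w_t)+4\varepsilon\Lambda.\end{aligned}$$

The function $\varphi$ is concave with slopes in $[0,1]$, so $-\varphi''$ is a measure of mass at most one. The second difference above equals $\int(w_t-|x-\Lambda|)^+(-\varphi'')(dx)$.

By the Kolmogorov–Rogozin inequality (Petrov 1995), $\Lambda$ falls in any given unit interval with probability at most $C'/\sqrt q$. Here $C'$ depends only on the weight distribution and $K(s_0)$. Since $\Lambda$, $\varphi$ and $w_t$ are independent, $\mathbb ED_t\le C''/\sqrt q+4\varepsilon q$ for a constant $C''$ of the same kind. At the exceptional dates $\mathbb ED_t\le1$. Let $R\to\infty$, then $\varepsilon\to0$, then $q\to\infty$. ■

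When the cost is convex in the forecast, the same bound holds for the averaged forecast. For fixed $\Theta$, the check costs allowed by Assumption 1 form a totally bounded family. The lower bounds in Proposition 7 used only the independence, mean and variance of the weights. So the renewal condition is also necessary and sufficient for vanishing worst-case excess cost under the Poisson bootstrap and under random half-sampling.

## 8 Conclusions

Under unrestricted dependence, the worst-case value of bagging a quantile predictor is determined by the shape of its training window. Independent bootstrap weights remove the predictor's sensitivity to the newest observation. The excess cost that remains is the defect of the window, and it vanishes exactly for renewal shapes. A flat rolling window leaves the worst case in large models unchanged. A geometric window eliminates it and gives the minimax rate under structural breaks, up to a factor $(\log 2d)^{1/3}$ for fixed $\alpha$.

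These are worst-case statements, and they do not imply that bagging helps for each individual process. The rates require a bounded forecast range and are proved for exponential weights. We have not treated multinomial resampling with a fixed sample size, and we do not claim that the dependence on $\alpha$ or the logarithm in $d$ is sharp.

## Appendix

This appendix proves (5). We bound the effect of shifting a random walk by the growth of its entropy, an idea used for random walks on graphs by Benjamini et al. (2015).

Write $V_t=V_{t,1}+V_{t,2}$, where $V_{t,i}$ collects the terms with label $i$. Given the labels, the two parts are independent. Let $Z$ be uniform on the unit ball of $\|\cdot\|$, independently of everything else, and let $\omega$ be the volume of that ball. For $r>0$, let $\tau_{t,i}(r)$ be the $L^1$ distance between the density of $V_{t,i}+rZ$ and its translate by $X_t$. Densities and differential entropies are conditional on the labels.

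**Entropy bound.** If $I_t=i$, passing from $t$ to $t+1$ replaces this density by the average of itself and its translate. The resulting gain in entropy is the mean Kullback–Leibler divergence of the two densities from their average. By Pinsker's inequality it is at least $\tau_{t,i}(r)^2/8$. Hence

$$\frac18\sum_{t=1}^n\mathbf 1(I_t=i)\,\tau_{t,i}(r)^2\le\operatorname{Ent}(V_{n+1,i}+rZ)-\operatorname{Ent}(rZ).$$

For any bounded random vector $W$ with a density, comparison with the density proportional to $\exp(-d\|x\|/\mathbb E\|W\|)$ gives

$$\operatorname{Ent}(W)\le\log\omega+d\log(e\,\mathbb E\|W\|).$$

Also $\operatorname{Ent}(rZ)=\log\omega+d\log r$.

The vectors $(X_s'(\theta-\tilde\theta))_{s\le n}$ lie in a subspace of $\mathbb R^n$ of dimension at most $d$, and they have Euclidean length at most $\sqrt n$. The projection of $(\mathbf 1(I_s=i)(\xi_s-\frac12))_{s\le n}$ on this subspace has mean squared length at most $d$. Therefore

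$$\mathbb E_\xi\|V_{n+1,i}-\mathbb E_\xi V_{n+1,i}\|\le\sqrt{nd}.$$

Entropy is unchanged by centering. The label $I_t$ is independent of $\tau_{t,i}(r)$ and equals $i$ with probability $1/4$. Taking expectations gives

$$\sum_{t=1}^n\mathbb E\,\tau_{t,i}(r)^2\le\Gamma(r)\equiv32\,d\log\big(e(1+\sqrt{nd}/r)\big).\tag{10}$$

**Summing over scales.** Put $r_j=2^{-j}\sqrt n/d$. Let $P_j$ be the operator $P_jf=\mathbb Ef(\cdot+r_jZ)$, and let $Q_j=P_jP_{j+1}\cdots$. For a 1-Lipschitz function $f$, $Q_j^2f$ converges uniformly to $f$. By telescoping,

$$f=Q_0^2f+\sum_{j\ge0}Q_{j+1}^2(f-P_j^2f),\qquad\|f-P_j^2f\|_\infty\le2r_j.$$

Let $\nabla f=f(\cdot+X_t)-f$. This operator commutes with convolutions, and $\|\nabla f\|_\infty\le1$. Apply $\mathbb E_\xi\nabla^2(\cdot)(V_t)$ to the expansion of $f$.

In the first term, let one difference act on $f$ and the other on the density of $V_{t,1}+r_0Z$. In the $j$th term of the sum, let one difference act on each of the densities of $V_{t,1}+r_{j+1}Z$ and $V_{t,2}+r_{j+1}Z$. The two factors $P_{j+1}$ supply independent copies of $Z$. The $L^1$ norm of a convolution is at most the product of the $L^1$ norms, so

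$$\sigma_t\le\tau_{t,1}(r_0)+\sum_{j\ge0}2r_j\,\tau_{t,1}(r_{j+1})\,\tau_{t,2}(r_{j+1}).$$

We have $\Gamma(r_j)\le Cd(j+\log2d)$. By (10) and the Cauchy–Schwarz inequality,

$$\sum_{t=1}^n\mathbb E\sigma_t\le\sqrt{n\Gamma(r_0)}+\sum_{j\ge0}2r_j\Gamma(r_{j+1})\le C\sqrt{nd\log(2d)}+C\sqrt n\log(2d).$$

Since $\log(2d)\le d$, this proves (5). ■
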